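# A HIGH-FREQUENCY OBSTRUCTION TO CONVEXIFYING REFLECTION WAVEFORM INVERSION, WITH AN APPLICATION TO LEARNED DISTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Much work on full waveform inversion seeks a distance between seismograms, designed or learned, that makes the misfit a convex function of the wave speed. For acoustic reflection data at small wavelength $\lambda$ we prove an obstruction that applies to every distance. Sources and receivers may fill a bounded open part of a water layer above a half-space, and the true medium may be any measurable speed strictly inside the admissible bounds. If the unknown region begins with a layer of water speed, then, in every dimension $n\ge2$ and for some $\gamma>0$, the true medium blurred over $\lambda^{-\gamma}$ wavelengths is an average of media that fit all data up to $O(\lambda^\gamma)$. In two dimensions a similar statement holds without that layer. A convex distance therefore rates the blurred medium no worse than a vanishing perturbation of the data, although blurring can erase a reflection of order one. At a fixed noise level, no distance can be convex and detect reflections, for all true media, on $L^\infty$-balls of radius larger than $O(\lambda)$. Least squares already attains this scale, up to an error of the size of the noise. In the plane, a learned transformation that convexifies all two-layer problems must have a condition number that grows faster than every power of $1/\lambda$.

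## 1. Introduction

Let a nonlinear inverse problem be given as an equation

$$F(\nu)=y, \tag{1}$$

where $\nu$ ranges over a convex set $D(F)$. In full waveform inversion (FWI), $\nu$ is the wave speed in the subsurface and $y$ consists of seismograms. The least-squares functional of (1) becomes unreliable once predicted and recorded events are half a period apart [18]. It is therefore often replaced by a functional

$$d_y(\nu)=\mathcal D(F(\nu),y) \tag{2}$$

built from another distance $\mathcal D$. Prominent choices are

- traveltime misfits [11],
- optimal transport distances [5, 13],
- learned distances [6, 16], for instance $\mathcal D(y',y)=\frac12\|\Phi(y')-\Phi(y)\|^2$ with a neural network $\Phi$.

Hämmerling and Rieder [7] showed what a successful choice would yield. If $d_y$ is convex on a set that contains the solutions, and some further conditions hold, their inexact penalty method regularizes even highly underdetermined problems. They verify the convexity for an academic example and then apply the method to reflection seismograms, starting from a blurred version of the true medium. This raises the question studied here:

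*Is there any distance that makes reflection FWI convex on a region substantially larger than the one available to least squares?*

The positive results we know concern restricted families, such as shifts and dilations of a signal [5] or velocity models with few parameters [12]. The negative ones concern particular functionals [17]. Closest in spirit is the theorem of Stolk and Symes [15] that, within a class of quadratic functionals, smoothness singles out the pseudodifferential ones. We know of no result that covers all distances.

Our approach avoids any analysis of $\mathcal D$. A convex functional that is small on all media fitting the data is also small on their convex hull, and this hull depends on the wave equation alone. We show that it contains media from which the reflectors have been removed. With $\lambda$ denoting the wavelength, our results are as follows. In each of them the true medium lies strictly inside the admissible bounds.

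- In Section 3 we assume that the unknown region begins with a layer of water speed. We construct a smooth perturbation inside this layer that hides a translation of the whole subsurface from all sources and receivers at once. It follows that the true medium, blurred on the scale $\lambda^{1-\gamma}$, is an average of media fitting the data up to $O(\lambda^\gamma)$ (Theorem 3.3). This holds for all $n\ge2$ and for the full nonlinear forward map.
- In Section 4 we remove the layer assumption for $n=2$ and obtain explicit exponents (Theorem 4.1).
- In Section 5 we show that these averages erase the reflection from a flat interface. We also show that the best possible radius of convexity is of order $\lambda$ at a fixed noise level (Theorem 5.3), and we draw the consequences for learned distances.
- In Appendix A we show that, for finitely many exact measurements, solution sets are non-convex under a mild sensitivity condition.

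That velocity can be traded against depth is classical in traveltime tomography [1, 3]. The conformal invariance used in Section 4 is also well known [10], and the perturbation of Section 3 resembles the "spaceplates" of optics [14]. What we add is a trade-off for full waveforms, uniform over rough media and complete surface data, and its consequence for convexity.

The main results are asymptotic as $\lambda\to0$, and we do not claim that the constants are realistic. They concern convexity. They do not assert that every distance has spurious local minima.

## 2. Data-fitting media and their mixtures

We write $x=(x',z)\in\mathbb R^{n-1}\times\mathbb R$, where $n\ge2$ and $z$ is the depth. Let $\Omega=\{z>-H\}$ with $0<H\le\infty$. The pressure $u=u[\nu,f]$ solves

$$\nu^{-2}u_{tt}-\Delta u=f\ \text{ in }\mathbb R\times\Omega,\qquad u=0\ \text{ for }t\le0, \tag{3}$$

with a Dirichlet condition at the sea surface if $H<\infty$. We abbreviate $L^p(0,T;L^2)$ by $L^pL^2$.

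**Assumption 2.1.**

(A1) *Let $\nu_{\min},c_*>0$ and $\nu_{\min}+c_*<1<\nu_{\max}-c_*$. The admissible media are*

$$D(F)=\{\nu\in L^\infty(\mathbb R^n):\ \nu_{\min}\le\nu\le\nu_{\max},\ \ \nu=1\text{ for }z<0\},$$

*with the topology of $L^2_{\rm loc}$. A medium is called interior if $\nu_{\min}+c_*\le\nu\le\nu_{\max}-c_*$.*

(A2) *Sources and receivers lie in a bounded open set $\emptyset\ne W\subset\Omega\cap\{z<0\}$. We put $W_T=(0,T)\times W$ and $z_W=\sup_W z$, and we assume $z_W+T/2>0$.*

(A3) *For $0<\lambda\le1$, the set $\Sigma_\lambda$ of shots consists of all $f=\partial_t\varphi$ with $\varphi\in C_c^\infty(W_T)$ and $\|\partial_t^j\varphi\|_{L^1L^2}\le\lambda^{-j}$ for $j=0,1,2$.*

As in [7], we subtract the wave that propagates in pure water:

$$F(\nu)_f=\big(u[\nu,f]-u[1,f]\big)\big|_{W_T},\qquad \|y\|=\sup_{f\in\Sigma_\lambda}\|y_f\|_{L^2(W_T)}.$$

**Remark 2.2.** *The inequality in (A2) says that echoes from the unknown region arrive before time $T$. By (A3), emitted waves have size at most of order one and oscillate on scales no finer than $\lambda$. Localized pulses, plane-wave shots and all lower frequencies are included. Our upper bounds on data errors hold for all shots, whereas each lower bound uses one explicit shot. The results therefore persist for every smaller survey that contains this shot.*

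Constants may depend on the quantities in (A1) and (A2) and on parameters fixed in a statement. They never depend on $\lambda$ or on the shot.

We use two standard facts for measurable coefficients, see [2]. Waves travel with speed at most $\|\nu\|_\infty$. Moreover, on bounded time intervals, the solution $v$ with source $g$ obeys the energy estimate $\|v_t\|_{L^\infty L^2}+\|v\|_{L^\infty H^1}\le C\|g\|_{L^1L^2}$. Applied to $\varphi$ and its time derivatives, this gives for $f\in\Sigma_\lambda$

$$\|u\|_{L^\infty L^2}\le C,\qquad \|\partial_t^{j}u\|_{L^\infty L^2}+\|\partial_t^{j-1}u\|_{L^\infty H^1}\le C\lambda^{-j},\quad j=1,2. \tag{4}$$

**Lemma 2.3.** *The map $F$ is continuous. For $\nu,\nu_0\in D(F)$ we have, with a linear operator $F'(\nu_0)$,*

$$\|F(\nu)-F(\nu_0)\|\le C\lambda^{-1}\|\nu-\nu_0\|_\infty, \tag{5}$$

$$\|F(\nu)-F(\nu_0)-F'(\nu_0)(\nu-\nu_0)\|\le C\lambda^{-2}\|\nu-\nu_0\|_\infty^2. \tag{6}$$

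*Proof.* Put $k=\nu^{-2}-\nu_0^{-2}$ and $u_0=u[\nu_0,f]$. The difference $v=u[\nu,f]-u_0$ solves (3) with source $-\partial_t(k\,\partial_tu_0)$. Hence

$$\|v\|_{L^\infty L^2}\le C\|k\,\partial_tu_0\|_{L^1L^2},\qquad \|v_t\|_{L^\infty L^2}\le C\lambda^{-2}\|k\|_\infty .$$

The first bound gives (5). It also gives continuity, by the Hölder and Sobolev inequalities, since $\partial_tu_0$ is bounded in $L^\infty H^1$ and supported in a fixed bounded set.

Define $F'(\nu_0)(\nu-\nu_0)$ by solving (3) for $\nu_0$ with source $2\nu_0^{-3}(\nu-\nu_0)\partial_t^2u_0$. The remainder in (6) then has the source

$$-\partial_t\big(kv_t+(k+2\nu_0^{-3}(\nu-\nu_0))\,\partial_tu_0\big),$$

and (6) follows from the energy estimate. □

**Definition 2.4** (Mixtures). *A medium $\bar\nu$ is a $\delta$-mixture for $y$ if $\bar\nu=\int\nu_\ell\,d\mu(\ell)$, where $\mu$ is a compactly supported probability measure on $\mathbb R^n$, the map $\ell\mapsto\nu_\ell\in D(F)$ is continuous, and $\|F(\nu_\ell)-y\|\le\delta$ on $\operatorname{supp}\mu$. We call these $\nu_\ell$ the constituents of $\bar\nu$.*

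A functional is called *quasiconvex* if its sublevel sets are closed and convex. This includes all continuous convex functionals on closed convex sets. For an arbitrary real-valued function $\mathcal D$ we set

$$\omega_y(\delta)=\sup\{\mathcal D(y',y):\ \|y'-y\|\le\delta\}.$$

This is the largest value that noise of level $\delta$ can produce.

**Proposition 2.5.** *Let $\bar\nu$ be a $\delta$-mixture for $y$. If the functional (2) is quasiconvex on a closed convex set that contains the constituents, then $d_y(\bar\nu)\le\omega_y(\delta)$.*

*Proof.* The sublevel set $\{d_y\le\omega_y(\delta)\}$ contains the constituents. Being closed and convex, it contains their barycenter. □

Here $\mathcal D$ may depend on $\lambda$, and it may have been trained on $y$. The same argument applies to any convex relaxation, for example a moment relaxation [4], that retains all $\delta$-fitting media and whose feasible speeds form a closed convex set.

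## 3. Hidden translations

Fix $z_*>0$. In this section we consider interior media with

$$\nu=1\quad\text{for }z<z_*. \tag{7}$$

Nothing more is assumed below the depth $z_*$.

A translation of the subsurface by $\ell$ lengthens a ray with downward unit direction $\theta$ by $\ell\cdot\theta$. A speed perturbation $\ell\cdot Q$ compensates for this if $\int Q\,ds=\theta$ along the ray. For the line $x'=a+bz$, this condition reads

$$\int Q(a+bz,z)\,dz=\frac{(b,1)}{1+|b|^2}.$$

We first solve it approximately, for all lines of bounded slope at once. After rescaling space and time we may assume $z_*=6$.

**Lemma 3.1** (The screen). *Let $B,R>0$. There is $\kappa\ge1$ such that for every $\varepsilon\in(0,1)$ there are a polynomial $P:\mathbb R^{n-1}\to\mathbb R^n$ and a smooth field $Q^0:\mathbb R^n\to\mathbb R^n$, supported in $\{2<z<5/2\}$, with*

$$\Big|P(b)-\frac{(b,1)}{1+|b|^2}\Big|\le\varepsilon\ \text{ for }|b|\le B,\qquad \int Q^0(a+bz,z)\,dz=P(b)\ \text{ for all }a,b. \tag{8}$$

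*For every $k\ge0$, the derivatives of order $k$ of $P$ on $\{|b|\le B\}$ and of $Q^0$ on $\{|x'|\le R\}$ are bounded by $C_k\varepsilon^{-\kappa}$.*

*Proof.* Let $J$ be the least integer with $(B^2/(1+B^2))^J\le\varepsilon$, and put

$$P(b)=(b,1)\sum_{j<J}\frac{(B^2-|b|^2)^j}{(1+B^2)^{j+1}}.$$

The remainder of the geometric series gives the first claim. The degree of $P$ is less than $2J$, and the absolute values of its coefficients sum to at most $C^J$. Let $P_j$ be its homogeneous part of degree $j$.

Fix $\phi_0\in C_c^\infty((2,9/4))$ with integral one. For $j\ge1$ let $\phi_j$ be the convolution of $\phi_0$ with $j$ copies of $4j\,\mathbf 1_{[0,1/(4j)]}$. Put $g_j=(-1)^j\phi_j^{(j)}/j!$. Then $g_j$ is supported in $(2,5/2)$, and

$$\int z^ig_j\,dz=\delta_{ij}\ \text{ for }i\le j,\qquad \|g_j^{(k)}\|_\infty\le\frac{(8j)^j}{j!}\|\phi_0^{(k)}\|_\infty\le C_k\,24^j.$$

Define $Q^0(x)=\sum_jP_j(x')g_j(z)$. As a polynomial in $z$, $P_j(a+bz)$ has degree at most $j$, and its coefficient of $z^j$ is $P_j(b)$. This proves the second claim in (8). All derivatives in question are bounded by $C_kC^J$ with $C$ independent of $k$. Since $J\le C\log(1/\varepsilon)+1$, the lemma follows. □

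The next result shows that the screen works for the wave equation itself, including all multiple scattering below it.

**Proposition 3.2** (Hidden translations). *There are $\kappa\ge1$ and $c,C>0$ with the following property. For each $\varepsilon\in(0,1)$ there is a smooth field $Q$, supported in a fixed compact subset of $\{0<z<z_*\}$, with $\|Q\|_\infty\le C\varepsilon^{-\kappa}$, such that for every interior $\nu$ satisfying (7) and every $|\ell|\le c\varepsilon^\kappa$ the medium*

$$\nu_\ell=\nu(\cdot-\ell)+\ell\cdot Q$$

*is admissible and*

$$\|F(\nu_\ell)-F(\nu)\|\le C\,\frac{|\ell|}{\lambda}\big(\varepsilon+\varepsilon^{-\kappa}\lambda+\varepsilon^{-2\kappa}|\ell|\big). \tag{9}$$

*The field $Q$ is independent of $\nu$ and $\lambda$.*

*Proof.* **Step 1: Preparation.** Put

$$L=\sup_W|x'|+\nu_{\max}(T+1),\quad \theta_*=\frac1{2T+2},\quad B=\frac2{\theta_*},\quad R=L+2+4B .$$

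Take $P,Q^0$ from Lemma 3.1 and write $N=\varepsilon^{-\kappa}$. Let $Q$ be $Q^0$ times a fixed cutoff in $x'$ that equals one for $|x'|\le L+1$ and vanishes for $|x'|\ge L+2$. Choose $c\le1$ so small that $|\ell\cdot Q|\le c_*/2$.

We may assume that $\nu$ is smooth. Indeed, mollification with a kernel supported in $\{z>0\}$ preserves the hypotheses, and $F$ is continuous.

Fix $f\in\Sigma_\lambda$ and $g\in C_c^\infty(W_T)$. For $s\in[0,1]$ let $m=\nu_{s\ell}^{-2}$ and $u=u[\nu_{s\ell},f]$. Let $w$ solve $mw_{tt}-\Delta w=g$ with $w=0$ for $t\ge T$. For $-1\le t\le T+1$ both waves are supported in $\{|x'|\le L\}$. With $\|\cdot\|_0$ and $\|\cdot\|_1$ denoting the $L^2$- and $H^1$-norms on $(-1,T+1)\times\Omega$, we have

$$\|u\|_0\le C,\qquad\|u\|_1\le C/\lambda,\qquad\|w\|_1\le C\|g\|_{L^2}.$$

We call a quantity *negligible* if it is

$$O\big((\varepsilon+N^2|\ell|)\,\|u\|_1\|w\|_1+N\|u\|_0\|w\|_1\big),$$

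and write $\approx$ for equality up to such terms. Differentiating (3) with respect to $s$ gives

$$I:=\frac1{|\ell|}\frac{d}{ds}\iint ug=\frac1{|\ell|}\iint(\partial_sm)\,u_tw_t .$$

It suffices to prove $I\approx0$, since integration in $s$ then yields (9).

**Step 2: Elimination of the subsurface.** Put $e=\ell/|\ell|$. Let $\chi(z)$ be smooth with $\chi=0$ for $z\le5/2$ and $\chi=1$ for $z\ge3$. Since $m=1$ for $5/2\le z\le5$,

$$|\ell|^{-1}\partial_sm=-2\nu_{s\ell}^{-3}\,e\cdot Q-\chi\,e\cdot\nabla m .$$

Multiply the equation for $u$ by $\chi\,e\cdot\nabla w$ and the equation for $w$ by $\chi\,e\cdot\nabla u$. Add the two and integrate over $(0,T)\times\Omega$. The sources vanish on $\operatorname{supp}\chi$, and there are no boundary terms. We obtain

$$-\iint\chi\,(e\cdot\nabla m)\,u_tw_t=\iint\chi'\,\mathcal T,$$

where

$$\mathcal T=e_n(u_tw_t-\nabla u\cdot\nabla w)+u_z\,e\cdot\nabla w+w_z\,e\cdot\nabla u .$$

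Because $\nu_{s\ell}^{-3}=1+O(N|\ell|)$ on $\operatorname{supp}Q$, it follows that

$$I\approx\iint\big(-2\,e\cdot Q\,u_tw_t+\chi'\,\mathcal T\big). \tag{10}$$

Only the layer $2\le z\le3$ remains.

**Step 3: Negligible symbols.** Choose $\zeta\in C_c^\infty((-1,T+1)\times\{|x'|<L+1\})$ equal to one near $[0,T]\times\{|x'|\le L\}$. Choose $\beta\in C_c^\infty((-1,T+1)\times\mathbb R^{n-1}\times(0,5))$ equal to one near $\operatorname{supp}\zeta\times[1,4]$. Put $U=\beta u$ and $V=\beta w$.

For a symbol $q(t,x,\tau,\xi)$ on $\mathbb R^{1+n}$, let $\operatorname{Op}(q)$ be its standard quantization, and set $\langle q\rangle=\iint(\operatorname{Op}(q)U)\,V$. We need two facts from [9, Section 18.1]:

- A symbol in $S^j$ defines a bounded operator $H^p\to H^{p-j}$ for every real $p$.
- The commutator of this operator with multiplication by $\phi\in C_c^\infty$ is bounded $H^p\to H^{p-j+1}$.

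The norms are controlled by finitely many symbol seminorms, multiplied in the second case by a $C^k$-norm of $\phi$.

Let $\Box=\partial_t^2-\Delta$. Then $\Box U=\beta(1-m)u_{tt}+[\Box,\beta]u$, and $m$ does not depend on $t$. Hence

$$\|\Box U\|_{H^{-1}}\le C\big(N|\ell|\,\|u\|_1+\|u\|_0\big). \tag{11}$$

We claim that $\langle q\rangle\approx0$ in each of the following cases.

1. $q\in S^1$ has seminorms $O(N)$.
2. $q=q_1(t,x)\,q_2(\tau,\xi)\,(\tau^2-|\xi|^2)$, where $\|q_1\|_{C^1}=O(N)$ and $q_2$ is bounded.
3. $q=q_1(t,x)\,q_2(\tau,\xi)$, where $\|q_1\|_{C^1}=O(1)$ and $|q_2|\le\varepsilon\tau^2$.
4. $q\in S^2$ has seminorms $O(N)$ and vanishes unless $(t,x')\in\operatorname{supp}\nabla\zeta$.

Cases 1–3 follow from the duality of $H^{-1}$ and $H^1$, with (11) used in case 2.

In case 4, split $q$ by a cutoff in $t$. One part is supported in $\{t>T\}$, where $V=0$. The other part $\tilde q$ is supported away from $\{t\ge0,\ |x'|\le L\}$, which contains $\operatorname{supp}U$. If $\phi$ equals one on the $(t,x)$-support of $\tilde q$ and vanishes on $\operatorname{supp}U$, then $\operatorname{Op}(\tilde q)U=[\phi,\operatorname{Op}(\tilde q)]U$. This is $O(N\|u\|_0)$ in $H^{-1}$, and the claim is proved.

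**Step 4: Transport along rays.** Inserting $\zeta$ in (10) and integrating by parts, we get $I\approx\langle\zeta q_0\rangle$ with

$$q_0=-2\,e\cdot Q^0\,\tau^2+\chi'\big(e_n(\tau^2-|\xi|^2)+2\xi_n\,e\cdot\xi\big).$$

Let $\rho(\tau,\xi)\in S^0$ be supported in $\{|\tau|\ge1,\ \frac12\le|\xi|/|\tau|\le2\}$ and equal to one on $\{|\tau|\ge2,\ \frac23\le|\xi|/|\tau|\le\frac32\}$. The symbol $\zeta(1-\rho)q_0$ is a sum of symbols covered by cases 1 and 2.

On $\operatorname{supp}\rho$ put $\theta=-\xi/\tau$ and $\Theta=\theta_n\theta/|\theta|^2$. Then

$$\xi_n\xi=\tau^2\Theta+(|\xi|^2-\tau^2)\Theta .$$

By case 2,

$$I\approx\langle2\zeta\rho\tau^2\sigma\rangle,\qquad\sigma(x,\theta)=e\cdot\big(\chi'(z)\Theta-Q^0(x)\big). \tag{12}$$

Let $\psi(\theta_n)\in[0,1]$ be smooth, with $\psi=0$ for $|\theta_n|\le\theta_*$ and $\psi=1$ for $|\theta_n|\ge2\theta_*$. On the support of $\rho\psi$, the slope $b=\theta'/\theta_n$ satisfies $|b|\le B$, and $\Theta=(b,1)/(1+|b|^2)$. Define

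$$p=\frac{\psi}{\theta_n}\,e\cdot\Big(\chi(z)P(b)-\int_0^zQ^0\big(x'+b(r-z),r\big)\,dr\Big)+(1-\psi)\int_0^t\sigma(x-r\theta,\theta)\,dr .$$

The first term treats steep rays. By (8), it vanishes unless $2\le z\le3$. The second term treats rays that are too flat to cross the layer. For $|t|\le T+1$ it vanishes unless $1\le z\le4$. Differentiation shows that

$$\sigma=(\partial_t+\theta\cdot\nabla_x)p+\psi\,\chi'\,e\cdot(\Theta-P(b)). \tag{13}$$

By (8), the last term contributes a symbol of case 3 to (12).

Put $a=-i\tau\rho\zeta p$ and $A=\operatorname{Op}(a)$. By Lemma 3.1, $a\in S^1$ has seminorms $O(N)$. Its $(t,x)$-support lies in $\operatorname{supp}\zeta\times[1,4]$. We have the exact identity

$$[\Box,A]=\operatorname{Op}\big(2\tau^2\rho\,(\partial_t+\theta\cdot\nabla_x)(\zeta p)+\Box a\big).$$

The term $\Box a$ belongs to case 1, and the terms with a derivative of $\zeta$ belong to case 4. Thus (12) and (13) give

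$$I\approx\iint([\Box,A]U)\,V .$$

**Step 5: The commutator is negligible.** Let $\tilde m=(1+s\ell\cdot Q)^{-2}$, which equals $m$ for $z<5$. Put $\mathcal L=\tilde m\partial_t^2-\Delta$. Then

$$[\mathcal L,A]-[\Box,A]=(\tilde m-1)[\partial_t^2,A]+[\tilde m-1,A]\,\partial_t^2 .$$

Every $C^k$-norm of $\tilde m-1$ is $O(N|\ell|)$. So this operator maps $H^1$ to $H^{-1}$ with norm $O(N^2|\ell|)$. Consequently,

$$I\approx\iint([\mathcal L,A]U)\,V=\iint(AU)\,\mathcal LV-\iint(A\mathcal LU)\,V .$$

The first integral vanishes, because $\mathcal LV=0$ near the $(t,x)$-support of $a$.

For the second, note that $\mathcal LU=[\mathcal L,\beta]u$ is $O(\|u\|_0)$ in $H^{-1}$ and vanishes in the interior of $\{\beta=1\}$. Let $\phi$ be supported in that interior and equal to one on the $(t,x)$-support of $a$. Then $A\mathcal LU=[\phi,A]\mathcal LU$, which is $O(N\|u\|_0)$ in $H^{-1}$. Hence $I\approx0$. □

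Averaging over $\ell$ removes the screen and blurs the subsurface.

**Theorem 3.3** (The blurred medium is a mixture). *Let Assumption 2.1 hold and let $z_*>0$. There are $\gamma\in(0,1/3)$ and $C,\lambda_0>0$ such that the following holds for $\lambda\le\lambda_0$. For every interior medium $\nu^+$ satisfying (7) and every probability measure $\mu$ with mean zero supported in $\{|\ell|\le\lambda^{1-\gamma}\}$,*

$$\nu^+*\mu\quad\text{is a }C\lambda^\gamma\text{-mixture for }y=F(\nu^+).$$

*In particular, if $d_y$ is quasiconvex on a closed convex set containing the constituents, then $d_y(\nu^+*\mu)\le\omega_y(C\lambda^\gamma)$.*

*Proof.* Put

$$\alpha=\frac1{2\kappa+1},\qquad\gamma=\frac{\alpha}{2+\alpha},\qquad r=\lambda^{1-\gamma},\qquad\varepsilon=r^\alpha .$$

For small $\lambda$ we have $r\le c\varepsilon^\kappa$. Moreover, $\varepsilon^{-\kappa}\lambda\le\varepsilon^{-2\kappa}r=\varepsilon$. For $|\ell|\le r$, the right-hand side of (9) is thus at most $Cr^{1+\alpha}/\lambda=C\lambda^\gamma$. Finally, $\int\nu_\ell\,d\mu=\nu^+*\mu$, since $\mu$ has mean zero. The last assertion is Proposition 2.5. □

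For the usual model of a smooth background plus an oscillatory reflectivity, the reflectivity can be removed completely. It need not be small.

**Corollary 3.4.** *In Theorem 3.3, fix an integer $k\ge1+1/\gamma$ and let*

$$\nu^+=\nu_0+\lambda^k\sum_{|\mathbf j|=k}\partial^{\mathbf j}h_{\mathbf j},$$

*where $\nu_0\in D(F)$ satisfies (7), and $\|\nu_0\|_{C^2}$ and all $\|h_{\mathbf j}\|_\infty$ are bounded independently of $\lambda$. Then, for small $\lambda$, the background $\nu_0$ is a $C\lambda^\gamma$-mixture for $F(\nu^+)$.*

*Proof.* Let $\mu$ have a smooth even density, scaled to the radius $r=\lambda^{1-\gamma}$. Then

$$\|\nu^+*\mu-\nu_0\|_\infty\le C\big(r^2+(\lambda/r)^k\big)\le C\lambda^{1+\gamma}.$$

Add $\nu_0-\nu^+*\mu$ to every constituent. The results are admissible, and by (5) their data change by $O(\lambda^\gamma)$. □

**Remark 3.5.** *Theorem 3.3 also holds if averages and convexity refer to slowness, squared slowness, or any parameter $\Pi(\nu)$ with $\Pi$ smooth and $\Pi'\ne0$. Indeed, $\int\Pi(\nu_\ell)\,d\mu$ differs from $\Pi(\nu^+)*\mu$ by $O(\varepsilon^{-2\kappa}r^2)=O(\lambda^{1+\gamma})$. This difference is removed as in the last proof.*

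## 4. Arbitrary media in the plane

For $n=2$ we can dispense with (7). We identify $x=(x_1,z)$ with $x_1+iz\in\mathbb C$. The idea is to displace the medium by a conformal map that is exponentially close to the identity near the water.

**Theorem 4.1.** *Let Assumption 2.1 hold with $n=2$, and let $\nu^+$ be any interior medium. Choose numbers*

$$Z>z_W+\tfrac T2\|\nu^+\|_\infty,\qquad0<z_*<Z,\qquad0<M<\frac{z_*}{Z-z_*}.$$

*Then there is $\gamma>0$ such that, for all small $\lambda$, some $\lambda^M$-mixture $\bar\nu$ for $F(\nu^+)$ is smooth below the depth $z_*$ on the scale $\lambda^{1-\gamma}$:*

$$|\partial^{\mathbf j}\bar\nu|\le C_{\mathbf j}\,\lambda^{-(1-\gamma)|\mathbf j|}\quad\text{for }z\ge z_*\text{ and all }\mathbf j. \tag{14}$$

*It is the depth-dependent blur of $\nu^+$ defined in (16).*

*Proof.* Choose $\gamma\in(0,1/2)$ with $(1-2\gamma)z_*/(Z-z_*)-\gamma>M$, and put

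$$r=\lambda^{1-\gamma},\qquad A=\frac{(1-2\gamma)\log(1/\lambda)}{Z-z_*}.$$

Let $\chi$ and $\vartheta$ be smooth and nondecreasing, with $\chi(s)=0$ and $\vartheta(s)=s$ for $s\le0$, and with $\chi(s)=1$ and $\vartheta(s)$ constant for $s\ge1$. Define

$$q(x)=e^{-iAx_1}q_0(z),\qquad q_0(z)=\chi(Az)\exp\big(A(Z-z_*)+\vartheta(A(z-Z))\big).$$

For $1/A\le z\le Z$ we have $q_0=e^{A(z-z_*)}$, so $q$ is holomorphic there. Moreover,

$$r|q|\le C\lambda^\gamma,\quad r|\nabla q|\le CA\lambda^\gamma\ \text{ everywhere},\qquad|\bar\partial q|\le CAe^{-Az_*}\ \text{ for }z\le Z. \tag{15}$$

For $\ell\in\mathbb C$ with $|\ell|\le r$ and small $\lambda$, the map $\Psi_\ell(x)=x-\ell q(x)$ is a diffeomorphism of the plane. It is the identity in the water, and its Jacobian determinant $J_\ell$ tends to one uniformly. Thus

$$\nu_\ell=(\nu^+\circ\Psi_\ell)\,J_\ell^{-1/2}$$

is admissible and depends continuously on $\ell$.

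Let $u=u[\nu^+,f]$ and $\hat u=u\circ\Psi_\ell$. Then $\hat u=u$ on $W_T$, and a change of variables gives

$$\nu_\ell^{-2}\hat u_{tt}-\operatorname{div}(G\nabla\hat u)=f,\qquad G=J_\ell\,(\Psi_\ell')^{-1}(\Psi_\ell')^{-\top}.$$

In two dimensions, $G$ is the identity matrix wherever $\Psi'_\ell$ is complex linear. Hence $|G-\mathrm{Id}|\le Cr|\bar\partial q|$.

Let $w$ solve the backward equation for $\nu_\ell$ with source $g\in C_c^\infty(W_T)$. Testing the equations against each other yields

$$\iint\big(u[\nu_\ell,f]-u\big)\,g=\iint(G-\mathrm{Id})\nabla\hat u\cdot\nabla w .$$

On the support of $\hat u$ we have $z\le z_W+\|\nu^+\|_\infty t+o(1)$. On the support of $w$ we have $z\le z_W+\|\nu^+\|_\infty(T-t)+o(1)$. Adding these shows that the integrand is supported in $\{z\le Z\}$. By (4) and (15), for small $\lambda$,

$$\|F(\nu_\ell)-F(\nu^+)\|\le C\,\frac r\lambda\,Ae^{-Az_*}=CA\,\lambda^{(1-2\gamma)z_*/(Z-z_*)-\gamma}\le\lambda^M .$$

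Let $\mu_1$ be a smooth radial probability density supported in the unit disc, and put

$$\bar\nu(x)=\int\nu^+\big(x-\ell q(x)\big)\,J_\ell(x)^{-1/2}\,r^{-2}\mu_1(\ell/r)\,d\ell . \tag{16}$$

For $z\ge z_*-2r$ we have $q_0\ge1/2$ and $|\partial^{\mathbf j}q|\le C_{\mathbf j}A^{|\mathbf j|}q_0$. Substituting $\tilde x=x-\ell q(x)$ gives

$$\bar\nu(x)=\int\nu^+(\tilde x)\,(rq_0)^{-2}\mu_1\Big(\frac{x-\tilde x}{rq(x)}\Big)\,J_{(x-\tilde x)/q(x)}(x)^{-1/2}\,d\tilde x .$$

The kernel is supported in $\{|x-\tilde x|\le rq_0\}$, and $A\le1/(rq_0)$. Each $x$-derivative of the kernel therefore costs a factor $C/(rq_0)\le C/r$. This proves (14), even for $z\ge z_*-2r$. □

The number $Z$ bounds the depth from which echoes can return. The exponent $M$ can be taken close to one for $z_*=Z/2$, and arbitrarily large as $z_*$ approaches $Z$.

## 5. Full waveform inversion with convex distances

It remains to show that the mixtures can miss the data by a fixed amount. Throughout this section, $0<z_*<z_W+T/2$.

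**5.1. Plane-wave shots.** Choose a depth $z_0$, a time $t_0>0$ and $0\ne a\in C_c^\infty(\mathbb R^{n-1})$ such that

$$\operatorname{supp}a\times[z_0-t_0,z_0+t_0]\subset W,\qquad T_1:=2(z_*-z_0)+t_0\le T .$$

Write $\tilde z=z-z_0$ and $\tilde z_*=z_*-z_0$. Let $\chi_0(t)$ be smooth, equal to zero for $t\le t_0/4$ and to one for $t\ge t_0/2$.

For a profile $\psi\in C_c^\infty((0,t_0))$ with $\|\psi^{(j)}\|_{L^2}\le C\lambda^{1-j}$, $0\le j\le3$, put

$$V^0=\chi_0(t)\,\psi(t-\tilde z),\qquad\varphi=a(x')\,(\partial_t^2-\partial_z^2)V^0=a\,(\chi_0''\psi+2\chi_0'\psi').$$

After multiplying $a$ by a small constant, $f=\partial_t\varphi$ belongs to $\Sigma_\lambda$.

**Lemma 5.1.** *Let $\nu\in D(F)$ depend on $z$ only, and let $T'\le T$. Suppose that, for $t\le T'$, the finite-energy function $V(t,z)$ vanishes for $t\le0$ and for $\tilde z\le-t_0$, and satisfies*

$$\nu^{-2}V_{tt}-V_{zz}=(\partial_t^2-\partial_z^2)V^0+E,\qquad\|V\|_{L^1L^2}\le C\lambda .$$

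*Then $F(\nu)_f=a\,(V-V^0)_t+O(\|E\|_{L^1L^2}+\lambda)$ in $L^2((0,T')\times W)$.*

*Proof.* The function $aV$ solves (3) with source $\varphi+aE-(\Delta_{x'}a)V$. The energy estimate gives $u[\nu,f]=aV_t+O(\|E\|_{L^1L^2}+\lambda)$. Subtract the same statement for $\nu=1$ and $V=V^0$. □

**5.2. A flat interface.** We begin with the simplest reflector.

**Theorem 5.2.** *Let $\nu^+$ be the interior medium that equals $1$ for $z<z_*$ and a constant $\nu_1\ne1$ for $z>z_*$. Let $\bar\nu$ be one of the following:*

(a) *the mixture of Theorem 3.3, where $\mu$ has a fixed smooth even density scaled to the radius $\lambda^{1-\gamma}$;*

(b) *for $n=2$, the mixture of Theorem 4.1.*

*Then there is $c_1>0$ such that, for all small $\lambda$, some shot $f\in\Sigma_\lambda$ satisfies*

$$\|F(\nu^+)_f\|_{L^2(W_T)}\ge c_1,\qquad\|F(\bar\nu)_f\|_{L^2(W_T)}\le C\lambda^\gamma .$$

*All constituents lie within $L^\infty$-distance $|\nu_1-1|+o(1)$ of $\nu^+$.*

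*Proof.* The last claim follows from the constructions. Take $\psi(s)=\lambda^{1/2}\psi_0(s/\lambda)$ with $0\ne\psi_0\in C_c^\infty((0,1))$.

For $\nu^+$, put $K=(\nu_1-1)/(\nu_1+1)$ and

$$V=\begin{cases}V^0+K\psi(t+\tilde z-2\tilde z_*),&z<z_*,\\(1+K)\,\psi\big(t-\tilde z_*-(z-z_*)/\nu_1\big),&z>z_*.\end{cases}$$

Lemma 5.1 applies with $E=0$ and $T'=T_1$. For $2\tilde z_*<t<T_1$ the reflected pulse lies in $W$. Hence

$$\|F(\nu^+)_f\|_{L^2(W_T)}\ge|K|\,t_0^{1/2}\|a\|_{L^2}\|\psi_0'\|_{L^2}-C\lambda .$$

Next we claim that $\bar\nu$ is smooth, depends on $z$ only, and satisfies, with $r=\lambda^{1-\gamma}$,

$$|(\bar\nu^{1/2})''|\le Cr^{-2}\ \text{ for }|z-z_*|\le2r,\qquad|(\bar\nu^{1/2})''|\le Cr^{-1}\ \text{ elsewhere}. \tag{17}$$

This is clear in case (a). In case (b), a shift in $x_1$ rotates $\ell$ in (16), so $\bar\nu$ depends on $z$ only. The first bound was proved with (14).

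For the second bound, let $|z-z_*|>2r$. Then $\Psi_\ell(x)$ lies on the same side of the interface as $x$. Indeed, $q_0\le1$ for $z\le z_*$, while $z-rq_0(z)$ is increasing and exceeds $z_*$ at $z=z_*+2r$. So only $J_\ell$ is differentiated, which gives the bound $CA^2\le Cr^{-1}$.

Now put

$$\tau(z)=\int_{z_0}^z\bar\nu^{-1},\qquad V=\chi_0(t)\,\bar\nu^{1/2}\,\psi(t-\tau(z)).$$

Then $V=V^0$ in the water, and $E=-(\bar\nu^{1/2})''\,\psi(t-\tau)$. The pulse has $L^2$-norm $O(\lambda)$, and it meets the strip $|z-z_*|\le2r$ for a time $O(r)$. By (17),

$$\|E\|_{L^1L^2}\le C\lambda/r=C\lambda^\gamma .$$

Lemma 5.1 with $T'=T$ completes the proof. □

**5.3. The radius of convexity.** We now determine the order of the largest $L^\infty$-ball on which a distance can be both convex and informative.

**Theorem 5.3.** *Under Assumption 2.1 there are $c,c_0,C>0$ and $\kappa\ge1$ such that the following holds for every $\delta\in(0,1)$.*

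(a) *On every ball $\{\nu\in D(F):\|\nu-\nu_0\|_\infty\le c\sqrt\delta\,\lambda\}$ with $\nu_0\in D(F)$, and for every $y$, the residual $\|F(\nu)-y\|$ differs from a convex function by at most $\delta$.*

(b) *For $\lambda\le c\delta^{2\kappa+1}$ there is a smooth $h$, supported in a fixed compact set, such that $1\pm h\in D(F)$ and*

$$\|h\|_\infty\le C\delta^{-\kappa}\lambda,\qquad\|F(1+h)-F(1-h)\|\le\delta,\qquad\|F(1\pm h)\|\ge c_0 .$$

*Put $y=F(1+h)$. If $d_y$ is quasiconvex on the segment from $1-h$ to the true medium $1+h$, then, whatever $\mathcal D$ is,*

$$\mathcal D(0,y)\le\omega_y(\delta). \tag{18}$$

Inequality (18) says that a blank seismogram is rated no worse than a $\delta$-perturbation of the recorded one.

*Proof.* For (a), use (6) and the convex function $\|F(\nu_0)+F'(\nu_0)(\nu-\nu_0)-y\|$.

For (b), fix nonnegative, nonzero functions $b\in C_c^\infty((\tilde z_*,\tilde z_*+t_0/4))$ and $\psi_1\in C_c^\infty((0,t_0))$. For $\eta\in(0,1)$ consider the grating and the profile

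$$\nu^\eta=1-\frac{\eta\lambda}2\,b(\tilde z)\cos\frac{2\tilde z}\lambda,\qquad\psi(s)=\lambda\psi_1(s)\cos\frac s\lambda .$$

Define

$$B(t,\tilde z)=\frac14\int_{\tilde z}^\infty b(s)\,\psi_1(t+\tilde z-2s)\,ds,$$

$$V=V^0+\eta\lambda B\sin\frac{t+\tilde z}\lambda+\frac{\eta\lambda^2}{16}\,b(\tilde z)\,\psi_1(t-\tilde z)\cos\frac{t-3\tilde z}\lambda .$$

Since $(\partial_t-\partial_z)B=b\psi_1/4$, we find

$$(\partial_t^2-\partial_z^2)(V-V^0)=\frac\eta2\,b\psi_1\Big(\cos\frac{t+\tilde z}\lambda+\cos\frac{t-3\tilde z}\lambda\Big)+O(\lambda).$$

On the other hand, $(\nu^\eta)^{-2}-1=\eta\lambda b\cos(2\tilde z/\lambda)+O(\lambda^2)$. So $((\nu^\eta)^{-2}-1)V_{tt}$ is the negative of the same expression, up to $O(\eta^2+\lambda)$. Thus $E=O(\eta^2+\lambda)$, and Lemma 5.1 with $T'=T_1$ gives

$$F(\nu^\eta)_f=\eta\,aB\cos\frac{t+\tilde z}\lambda+O(\eta^2+\lambda).$$

The function $aB$ is independent of $\lambda$ and does not vanish identically on $(0,T_1)\times W$. Fixing $\eta$ small, we obtain $\|F(\nu^\eta)\|\ge2c_0>0$ for all small $\lambda$.

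Apply Proposition 3.2 to $\nu^\eta$ with the vertical shifts $\ell=\pm(0,\pi\lambda/4)$. The resulting media are $1\pm h+O(\lambda^2)$, where

$$h=-\frac{\eta\lambda}2\,b(\tilde z)\sin\frac{2\tilde z}\lambda+\frac{\pi\lambda}4\,Q_n .$$

By (5) and (9),

$$\|F(1\pm h)-F(\nu^\eta)\|\le C(\varepsilon+\varepsilon^{-2\kappa}\lambda).$$

Let $\varepsilon$ be a small fixed multiple of $\delta$. For $\lambda\le c\delta^{2\kappa+1}$ the right-hand side is then at most $\min\{\delta/2,c_0\}$. Cutting off $h$ outside $\{|x'|\le L\}$ does not change the data. Finally, (18) follows from Proposition 2.5, because the midpoint of the segment is $1$ and $F(1)=0$. □

**5.4. Learned distances and the penalty method.** Let $\Phi$ map data into a normed space, with

$$L_-\|y-y'\|\le\|\Phi(y)-\Phi(y')\|\le L_+\|y-y'\|,\qquad L_->0,$$

and let $d_y(\nu)=\frac12\|\Phi(F(\nu))-\Phi(y)\|^2$. The map $\Phi$ may depend on $\lambda$ and $y$. It may act trace by trace, as in [6, 7], or on all shots jointly.

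**Corollary 5.4.** *Let Assumption 2.1 hold.*

(a) *If $d_y$ is convex on the segment of Theorem 5.3(b), then $L_+/L_-\ge c_0/\delta$.*

(b) *Let $n=2$ and $M,\varrho>0$. There is a two-layer medium $\nu^+$, independent of $\lambda$, such that the following holds for small $\lambda$ and $y=F(\nu^+)$. If $d_y$ is convex on $\{\nu\in D(F):\|\nu-\nu^+\|_\infty\le\varrho\}$, then $L_+/L_-\ge\lambda^{-M}$.*

*Proof.* If $\bar\nu$ is a $\delta$-mixture and $d_y$ is convex, Proposition 2.5 gives

$$L_-\|F(\bar\nu)-y\|\le L_+\delta .$$

This proves (a). For (b), choose $\nu_1\in(1-\varrho/2,1)$ so that $\nu^+$ is interior. Then choose $z_*<z_W+T/2<Z$ so close together that $z_*/(Z-z_*)>M+1$. Theorem 4.1 provides a $\lambda^{M+1}$-mixture, and Theorem 5.2 gives $\|F(\bar\nu)-y\|\ge c_1/2$. □

**Remark 5.5.** *We relate these results to the penalty method of* [7].

(a) *Let $\nu^+$ be as in Theorem 3.3 and $\|y^\delta-F(\nu^+)\|\le\delta$ for a fixed $\delta>0$. Suppose that $d_{y^\delta}$ is continuous and convex on $D(F)$. Suppose also that $d_{y^\delta}(\nu)\le\eta_0\|F(\nu)-y^\delta\|$ with $\eta_0$ independent of $\lambda$, which is a uniform version of their condition* (D4)*. Then*

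$$d_{y^\delta}(\nu^+*\mu)\le\eta_0(\delta+C\lambda^\gamma).$$

*For $\tau>\eta_0$ and small $\lambda$, the blurred medium thus satisfies the discrepancy principle $d_{y^\delta}\le\tau\delta$. Started there, their Algorithm 1 returns its initial guess.*

(b) *The global convergence result* [7, Lemma 3.1] *uses a weak convexity constant $\beta_y$, for which $d_y+\beta_y\|\cdot\|_{L^2}^2$ is convex. The midpoint inequality on the segment of Theorem 5.3(b) forces*

$$\beta_y\ge c\,\delta^{2\kappa}\lambda^{-2}\big(\mathcal D(0,y)-\omega_y(\delta)\big).$$

*Neither statement contradicts the theorems of* [7]*, which are conditional, or their experiments at a fixed frequency.*

## 6. Conclusion and Outlook

Under the assumptions of Theorems 3.3 and 4.1, the convex hull of the media that fit high-frequency reflection data contains a blurred medium. This holds even for complete surface data that include the low frequencies. A distance that tolerates noise and detects reflections therefore cannot, in general, be convex in the wave speed beyond the wavelength scale. Any general explanation of the practical success of learned or transport-based distances on such data has to rest on a weaker property.

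The following questions remain open.

- Can a suitable distance avoid spurious local minima without being convex?
- Can a nonlocal change of the model variables, such as a passage from depth to traveltime, restore convexity? Our results exclude only pointwise changes.
- Does Theorem 4.1 have an analogue for $n\ge3$ without the layer (7)?
- What holds for individual point receivers, or when reflecting side walls are reached during the recording?

## Appendix A. Finitely many exact measurements

Conditions (D2) and (D3) of [7] imply that the exact solution set is convex. We show that this fails for finitely many measurements, without any asymptotics. The proof uses the Borsuk–Ulam theorem in the manner of the Hobby–Rice theorem [8]. Unlike Theorem 3.3, the result depends on using the speed as the parameter, as [7] does.

Let $F_N:D(F)\to\mathbb R^N$ be a continuous function of the seismograms of finitely many shots.

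**Proposition A.1.** *Let $\nu\pm a\in D(F)$ with $a\ge0$, and define $\nu_a$ by*

$$\nu_a^{-2}=\tfrac12\big((\nu+a)^{-2}+(\nu-a)^{-2}\big).$$

*If $F_N(\nu_a)\ne F_N(\nu)$, then there is $h$ with $|h|=a$ almost everywhere and*

$$F_N(\nu+h)=F_N(\nu-h)\ne F_N(\nu).$$

*Proof.* For $c$ in the unit sphere of $\mathbb R^{N+1}$ and $j\in\mathbb N$, put

$$h_{c,j}=a\,\operatorname{sign}(\sin jz)\,\operatorname{sign}\Big(\sum_{i=0}^Nc_iz^i\Big).$$

The map $c\mapsto F_N(\nu+h_{c,j})-F_N(\nu-h_{c,j})$ is continuous and odd. By the Borsuk–Ulam theorem it has a zero $c_j$. Along a subsequence, $c_j$ converges. Since $\operatorname{sign}(\sin jz)$ tends weakly to zero,

$$m_j:=(\nu+h_{c_j,j})^{-2}\to\nu_a^{-2}\quad\text{weakly}^*\text{ in }L^\infty .$$

For each shot, the corresponding waves $u_j$ are bounded in $H^1((0,T)\times\Omega)$ and supported in a fixed bounded set. Hence they have subsequences converging strongly in $L^2$. We may therefore pass to the limit in $\partial_t^2(m_ju_j)-\Delta u_j=f$, and by uniqueness the limit is $u[\nu_a,f]$. Thus $F_N(\nu+h_{c_j,j})\to F_N(\nu_a)\ne F_N(\nu)$, and any large $j$ in the subsequence will do. □

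For interior $\nu$, every admissible medium $\nu'\le\nu$ that is sufficiently close to $\nu$ in $L^\infty$ equals $\nu_a$ for a small $a$. The hypothesis can therefore be met whenever the data react to some small decrease of the speed.

## References

[1] S. H. Bickel, *Velocity-depth ambiguity of reflection traveltimes*, Geophysics, 55 (1990), pp. 266–276.

[2] K. D. Blazek, C. C. Stolk, and W. W. Symes, *A mathematical framework for inverse wave problems in heterogeneous media*, Inverse Problems, 29 (2013), p. 065001.

[3] K. P. Bube, R. T. Langan, and J. R. Resnick, *Theoretical and numerical issues in the determination of reflector depths in seismic reflection tomography*, Journal of Geophysical Research, 100 (1995), doi:10.1029/95JB00920.

[4] A. Cosse, S. D. Shank, and L. Demanet, *A short note on rank-2 relaxation for waveform inversion*, SEG Technical Program Expanded Abstracts, 2015.

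[5] B. Engquist and Y. Yang, *Optimal transport based seismic inversion: beyond cycle skipping*, Comm. Pure Appl. Math., 75 (2022), pp. 2201–2244.

[6] D. Hämmerling, L. Pieronek, and A. Rieder, *Learned distance functionals and the Landweber method for inverse problems with an application to full waveform inversion*, Inverse Problems, 42 (2026), p. 085007.

[7] D. Hämmerling and A. Rieder, *Solving highly underdetermined inverse problems by an inexact penalty method and learned distances with an application to seismic imaging*, CRC 1173 Preprint 2026/45, Karlsruhe Institute of Technology, 2026.

[8] C. R. Hobby and J. R. Rice, *A moment problem in $L_1$ approximation*, Proc. Amer. Math. Soc., 16 (1965), pp. 665–670.

[9] L. Hörmander, *The Analysis of Linear Partial Differential Operators III*, Springer, Berlin, 1985.

[10] U. Leonhardt, *Optical conformal mapping*, Science, 312 (2006), pp. 1777–1780.

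[11] Y. Luo and G. T. Schuster, *Wave-equation traveltime inversion*, Geophysics, 56 (1991), pp. 645–653.

[12] S. Mahankali, *The convexity of optimal transport-based waveform inversion for certain structured velocity models*, 2020, arXiv:2009.00708.

[13] L. Métivier, R. Brossier, F. Kpadonou, J. Messud, and A. Pladys, *A review of the use of optimal transport distances for high resolution seismic imaging based on the full waveform*, 2022, arXiv:2204.08514.

[14] O. Reshef et al., *An optic to replace space and its application towards ultra-thin imaging systems*, Nature Communications, 12 (2021), p. 3512.

[15] C. C. Stolk and W. W. Symes, *Smooth objective functionals for seismic velocity inversion*, Inverse Problems, 19 (2003), pp. 73–89.

[16] B. Sun and T. Alkhalifah, *ML-misfit: A neural network formulation of the misfit function for full-waveform inversion*, Frontiers in Earth Science, 10 (2022).

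[17] W. W. Symes, *Wavefield reconstruction inversion: an example*, 2020, arXiv:2003.14181.

[18] J. Virieux and S. Operto, *An overview of full-waveform inversion in exploration geophysics*, Geophysics, 74 (2009), pp. WCC1–WCC26.
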